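\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\RR{\mathbb R}
\def\PP{\mathbb P}
\def\EE{\mathbb E}
\def\FF{\mathcal F}
\def\oU{\overline U}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Stochastic Krasnoselskii--Mann iterations]{Stochastic Krasnoselskii--Mann iterations: A short proof of convergence and error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorems of Bravo and Cominetti on almost sure convergence and expected residuals for the stochastic Krasnoselskii--Mann iteration in an arbitrary norm on $\RR^d$. The known proof rests on a deterministic residual estimate developed over two earlier papers, and on the limit set theorem of stochastic approximation. We obtain the estimate from two triangle inequalities, whose equality case is solved by the expected sign of a difference of Bernoulli sums. Doob's martingale convergence theorem then finishes the proof. The error bound comes out with smaller constants and without the original boundedness hypothesis.
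\end{abstract}

\maketitle

\section{Introduction}

Let $\|\cdot\|$ be any norm on $\RR^d$, and let $T:\RR^d\to\RR^d$ be nonexpansive for this norm, with $\fix(T)\neq\emptyset$. Given $x_0\in\RR^d$ and stepsizes $\alpha_n\in(0,1)$, the stochastic Krasnoselskii--Mann iteration is
\begin{equation}\label{skm}\tag{\textsc{skm}}
(\forall n\geq 1)\quad x_n=(1-\alpha_n)\,x_{n-1}+\alpha_n\,(Tx_{n-1}+U_n),
\end{equation}
where the random vectors $U_n$ are adapted to a filtration $(\FF_n)_{n\geq0}$.

Bravo and Cominetti \cite{bc} proved that, for martingale difference noise with possibly unbounded variances, $x_n$ converges almost surely to a fixed point. They also bounded the expected residual $\EE\|x_n-Tx_n\|$. Allowing a general norm is what makes these results applicable to $Q$-learning. It is also the source of the difficulty, since one can no longer expand the squared distance to a fixed point.

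\subsection{Our contribution}
We prove these results from first principles. As in \cite{bc}, the basic hypotheses are
\begin{align}
&\textstyle\sum_{k=1}^\infty\alpha_k(1-\alpha_k)=\infty,\label{H0}\tag{$\textsc{h}_0$}\\
&(\forall n\geq1)\quad \EE(U_n\,|\,\FF_{n-1})=0\ \text{ and }\ \theta_n^2\triangleq\EE\|U_n\|_2^2<\infty.\label{H1}\tag{$\textsc{h}_1$}
\end{align}
The new step concerns a deterministic inexact orbit $(z_n)$. We estimate the distances $\|z_m-z_n\|$ and $\|z_m-Tz_n\|$ together. Each obeys a two-term recursive inequality, and the corresponding equations have an explicit solution that can be checked on sight. This gives the following.

\begin{itemize}\setlength\itemsep{0.4em}
\item Theorem~\ref{Thm:ikm} proves, in a slightly stronger form, the residual estimate that \cite{bc} imports from \cite{bcp}, and through it from \cite{csv}.
\item Theorem~\ref{Thm:conv} is the almost sure convergence theorem \cite[Theorem 2.5]{bc}. One of its two summability assumptions is shown to follow from the other.
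\item Theorem~\ref{Thm:bound} is the error bound \cite[Theorem 2.10]{bc}, with smaller constants and with \eqref{H1} as its only hypothesis.
\end{itemize}
The other general convergence theorems and bounds in \cite[Section 2]{bc} are recovered as corollaries. We do not revisit the applications in the later sections of that paper. Beyond elementary facts, our only tool is Doob's theorem that a martingale bounded in $L^2$ converges almost surely.

\subsection{Some notation}
We write $\|\cdot\|_2$ for the Euclidean norm and fix $\mu>0$ with $\|\cdot\|\leq\mu\|\cdot\|_2$. Empty sums are zero, and $\sgn(0)=0$. We set
\[
\tau_n=\sum_{k=1}^n\alpha_k(1-\alpha_k),\qquad \sigma(y)=\min\{1,1/\sqrt{\pi y}\},\qquad\sigma(0)=1,
\]
and we use the finite constant
\[
\kappa=\min\Big\{2\dist(x_0,\fix(T)),\ \sup_{x\in\RR^d}\|Tx-x_0\|\Big\}.
\]

\subsection{Related work}
For the iteration without noise in a general norm, Ishikawa \cite{ish} proved that the residuals vanish when $\sum_k\alpha_k=\infty$ and the stepsizes stay away from $1$. Baillon and Bruck \cite{bb} conjectured a bound of order $1/\sqrt{\tau_n}$, which covers all of \eqref{H0}, and gave a computer-assisted proof for constant stepsizes. Cominetti, Soto and Vaisman \cite{csv} settled the conjecture with the constant $1/\sqrt\pi$, later shown to be optimal in \cite{sharp}. They majorize the distances between iterates by a recursion with a double sum over the whole past, interpret it as a race between a fox and a hare, and arrive at the probability that a random walk stays nonnegative. They bound this probability by optimizing over the stepsizes, using an identity for Catalan numbers, a Hoeffding-type inequality, and hypergeometric and Bessel functions. Bravo, Cominetti and Pavez-Sign\'e \cite{bcp} handled errors by adding rewards to the race.

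The proof in \cite{bc} applies the estimate of \cite{bcp} after subtracting an averaged noise from $x_n$, and shows that this average vanishes by means of the limit set theorem in \cite{ben}. The extension to Markovian noise by Blaser and Zhang \cite{bz} quotes the same estimate. Other recent analyses, such as \cite{cm,ccp,tcs}, take place in Euclidean or Hilbert spaces.

Several of our ingredients come from these works. The subtraction of the averaged noise, the relations \eqref{Eq:moment} and \eqref{Eq:M}, and the use of the classical quasi-Fej\'er argument are as in \cite{bc}. Majorizing distances by a two-index array is the strategy of \cite{bb,csv,bcp}, and is familiar from nonlinear semigroup theory \cite{cl}. The two Bernoulli sequences appear in \cite{csv}, and our sign function is the reflection principle in another form. Moreover, \cite[Proposition 6]{csv} records, without using it, a three-term recurrence that the authors suggest might lead to a simpler proof. Our coupled system is a first-order counterpart of that recurrence. Finally, Lemma~\ref{Lem:fourier} adapts the Fourier estimate that Baillon, Cominetti and Vaisman \cite{bcv} used for affine maps.

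What we add is the direct derivation of the coupled system and its closed-form solution, errors included. With these, the race, the reward process, the optimization and the special functions are no longer needed. We are not aware of an earlier occurrence of this argument, although we have not been able to compare it with the recent combinatorial study \cite{comb}.

\subsection{Structure of the paper}
Section~\ref{Sec:main} starts with the deterministic estimate and then derives convergence and error bounds for \eqref{skm}. Appendix~\ref{App} contains the one computation that is needed, a Gaussian bound for a Fourier integral.

\section{Almost sure convergence and error bounds}\label{Sec:main}

We first treat the inexact iteration with arbitrary deterministic errors $e_n\in\RR^d$:
\begin{equation}\label{ikm}\tag{\textsc{ikm}}
z_0=x_0,\qquad z_n=(1-\alpha_n)\,z_{n-1}+\alpha_n\,(Tz_{n-1}+e_n).
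\end{equation}

\begin{theorem}\label{Thm:ikm}
For every $n\geq0$, the iterates of \eqref{ikm} satisfy
\begin{equation}\label{Eq:ikmbound}
\|z_n-Tz_n\|\leq\kappa\,\sigma(\tau_n)+2\sum_{k=1}^n\alpha_k\|e_k\|\,\sigma(\tau_n-\tau_k).
\end{equation}
If \eqref{H0} holds and $\sum_k\alpha_k\|e_k\|<\infty$, then $z_n$ converges to a point of $\fix(T)$.
\end{theorem}

\begin{proof}
Put $\varepsilon_n=\alpha_n\|e_n\|$ and $s_n=\varepsilon_1+\dots+\varepsilon_n$. For all $n\geq1$ and $y\in\RR^d$,
\begin{equation}\label{Eq:triangle}
\|z_n-y\|\leq(1-\alpha_n)\|z_{n-1}-y\|+\alpha_n\|Tz_{n-1}-y\|+\varepsilon_n.
\end{equation}
In particular, $\|z_n-p\|-s_n$ is nonincreasing for each $p\in\fix(T)$.

\medskip\noindent\underline{\em Two recursions}. For $0\leq m\leq n$ define
\[
a_{m,n}=\|z_m-z_n\|-(s_n-s_m),\qquad b_{m,n}=\|z_m-Tz_n\|-(s_n-s_m).
\]
These numbers satisfy
\begin{align}
a_{m,m}&=0, & a_{m,n}&\leq(1-\alpha_n)\,a_{m,n-1}+\alpha_n\,b_{m,n-1} &&(m<n),\label{Eq:a}\\
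b_{0,n}&\leq\kappa, & b_{m,n}&\leq(1-\alpha_m)\,b_{m-1,n}+\alpha_m\,a_{m-1,n}+2\varepsilon_m &&(m\geq1).\label{Eq:b}
\end{align}
The recursion in \eqref{Eq:a} is \eqref{Eq:triangle} with $y=z_m$. The one in \eqref{Eq:b} is \eqref{Eq:triangle} at index $m$ with $y=Tz_n$, combined with $\|Tz_{m-1}-Tz_n\|\leq\|z_{m-1}-z_n\|$ and $s_n-s_{m-1}=s_n-s_m+\varepsilon_m$. Finally, $b_{0,n}\leq\kappa$ because $b_{0,n}\leq\sup_x\|Tx-x_0\|$ and, for all $p\in\fix(T)$,
\[
b_{0,n}\leq\|x_0-p\|+\|z_n-p\|-s_n\leq2\|x_0-p\|.
\]

\medskip\noindent\underline{\em Their solution}. On an auxiliary probability space, take independent Bernoulli variables $X_1,Y_1,X_2,Y_2,\dots$ with $\PP(X_i=1)=\PP(Y_i=1)=\alpha_i$, and let
\[
D^k_{m,n}=\sum_{i=k+1}^nX_i-\sum_{i=k+1}^mY_i\qquad(0\leq k\leq m\leq n).
\]
With the weights $w_0=\kappa$ and $w_k=2\varepsilon_k$ for $k\geq1$, define
\[
A_{m,n}=\sum_{k=0}^mw_k\,\EE\sgn(D^k_{m,n}),\qquad B_{m,n}=\sum_{k=0}^mw_k\,\EE\sgn(D^k_{m,n}+1).
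\]
The pair $(A,B)$ satisfies all four relations in \eqref{Eq:a}--\eqref{Eq:b} with equality:
\begin{itemize}\setlength\itemsep{0.3em}
\item Each $D^k_{m,m}$ has a symmetric law, so $A_{m,m}=0$.
\item If $m<n$, then $D^k_{m,n}=D^k_{m,n-1}+X_n$. Conditioning on $X_n$ gives
\[A_{m,n}=(1-\alpha_n)A_{m,n-1}+\alpha_nB_{m,n-1}.\]
\item Since $D^m_{m,n}\geq0$, the term $k=m$ of $B_{m,n}$ equals $w_m$. In particular $B_{0,n}=\kappa$.
\item If $k<m$, then $D^k_{m,n}=D^k_{m-1,n}-Y_m$. Conditioning on $Y_m$ in these terms gives
\[B_{m,n}=(1-\alpha_m)B_{m-1,n}+\alpha_mA_{m-1,n}+w_m\qquad(m\geq1).\]
\end{itemize}
The coefficients are nonnegative, so induction on $m+n$ yields $a_{m,n}\leq A_{m,n}$ and $b_{m,n}\leq B_{m,n}$. Consequently
\[
\|z_n-Tz_n\|=b_{n,n}\leq\sum_{k=0}^nw_k\,\EE\sgn(D^k_{n,n}+1).
\]
For the symmetric integer-valued variable $D=D^k_{n,n}$ we have
\[
\EE\sgn(D+1)=\PP(D\geq0)-\PP(D\leq-2)=\PP(D\in\{0,1\}).
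\]
By Lemma~\ref{Lem:fourier} this is at most $\sigma(\tau_n-\tau_k)$, which proves \eqref{Eq:ikmbound}.

\medskip\noindent\underline{\em Convergence}. Suppose that $\tau_n\to\infty$ and $\sum_k\varepsilon_k<\infty$. Dominated convergence in \eqref{Eq:ikmbound} gives $\|z_n-Tz_n\|\to0$. For each $p\in\fix(T)$ the sequence $\|z_n-p\|-s_n$ is nonincreasing and bounded below, so $\|z_n-p\|$ converges. Hence $(z_n)$ is bounded and has a cluster point $x^*$, which is a fixed point by continuity of $T$. Taking $p=x^*$ shows that $\|z_n-x^*\|\to0$.
\end{proof}

\begin{remark}
The proof of \eqref{Eq:ikmbound} works in any normed space, and uses $\kappa$ only through the inequality $b_{0,n}\leq\kappa$. It therefore applies, even without fixed points, to any $\kappa\geq\sup_{n\geq 0}\|Tz_n-x_0\|$, and so it also proves the main estimates of \cite{csv} and \cite{bcp}.
\end{remark}

\subsection{Reduction to the inexact iteration}
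Following \cite{bc}, we average the noise with the stepsizes of the iteration:
\begin{equation}\label{U}\tag{\textsc{u}}
\oU_0=0,\qquad\oU_n=(1-\alpha_n)\,\oU_{n-1}+\alpha_n\,U_n.
\end{equation}
Along each sample path, $z_n=x_n-\oU_n$ satisfies $z_n=(1-\alpha_n)z_{n-1}+\alpha_nTx_{n-1}$. This is \eqref{ikm} with
\begin{equation}\label{Eq:e}
e_n=Tx_{n-1}-Tz_{n-1},\qquad\|e_n\|\leq\|\oU_{n-1}\|.
\end{equation}
Unrolling \eqref{U} gives $\oU_n=\sum_{k=1}^n\pi^n_kU_k$, where $\pi^n_k=\alpha_k\prod_{i=k+1}^n(1-\alpha_i)$. Under \eqref{H1} the $U_k$ are orthogonal in $L^2$. With $\nu_n\triangleq\big(\sum_{k=1}^n(\pi^n_k)^2\theta_k^2\big)^{1/2}$, we thus have
\begin{equation}\label{Eq:moment}
\EE\|\oU_n\|_2^2=\nu_n^2\qquad\text{and hence}\qquad\EE\|\oU_n\|\leq\mu\,\nu_n.
\end{equation}

\subsection{Convergence under martingale difference noise}
The size of the noise is controlled by the condition
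\begin{equation}\label{H2}\tag{$\textsc{h}_2$}
S\triangleq\sum_{k=1}^\infty\alpha_k\nu_{k-1}<\infty.
\end{equation}
In \cite{bc} it is also assumed that $\sum_k\alpha_k^2\theta_k^2<\infty$. The next proof shows that this is automatic.

\begin{theorem}\label{Thm:conv}
Under \eqref{H0}, \eqref{H1} and \eqref{H2}, with probability one the iterates of \eqref{skm} converge and their limit belongs to $\fix(T)$.
\end{theorem}

\begin{proof}
By \eqref{Eq:moment}, the series $\sum_k\alpha_k\|\oU_{k-1}\|$ has expectation at most $\mu S$, so
\begin{equation}\label{Eq:summable}
\textstyle\sum_{k=1}^\infty\alpha_k\|\oU_{k-1}\|<\infty\quad\text{almost surely.}
\end{equation}
By \eqref{Eq:e} and Theorem~\ref{Thm:ikm}, $z_n=x_n-\oU_n$ converges almost surely to a fixed point. It remains to prove that $\oU_n\to0$. Summing \eqref{U} gives
\begin{equation}\label{Eq:M}
M_n\triangleq\sum_{k=1}^n\alpha_kU_k=\oU_n+\sum_{k=1}^n\alpha_k\oU_{k-1},
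\end{equation}
and the triangle inequality in $L^2$ yields
\[
\Big(\sum_{k=1}^n\alpha_k^2\theta_k^2\Big)^{1/2}=\big(\EE\|M_n\|_2^2\big)^{1/2}\leq\nu_n+S.
\]
The left side is nondecreasing in $n$, while $\liminf_n\nu_n=0$ because $S<\infty=\sum_k\alpha_k$. Hence the martingale $M_n$ is bounded by $S$ in $L^2$, and it converges almost surely by Doob's theorem. By \eqref{Eq:summable} and \eqref{Eq:M}, $\oU_n$ converges almost surely as well. Since $\sum_k\alpha_k=\infty$, \eqref{Eq:summable} forces its limit to be $0$.
\end{proof}

\subsection{Convergence with an additional vanishing noise}
Theorem~\ref{Thm:ikm} does not require $e_n\to0$, so a summable perturbation can be placed directly in the errors. This gives \cite[Corollary 2.9]{bc} and, for $W_n\equiv0$, \cite[Theorem 2.8]{bc}.

\begin{corollary}
Let \eqref{H0} hold and let $U_n=W_n+V_n$. If $(W_n)$ satisfies \eqref{H1} and \eqref{H2}, and $\sum_k\alpha_k\EE(\|V_k\|\,|\,\FF_{k-1})<\infty$ almost surely, then the conclusion of Theorem~\ref{Thm:conv} holds.
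\end{corollary}

\begin{proof}
We use a standard truncation. The sums $C_n=\sum_{k=1}^n\alpha_k\EE(\|V_k\|\,|\,\FF_{k-1})$ are nondecreasing and $\FF_{n-1}$-measurable, so for each integer $c\geq1$,
\[
\EE\sum_{k=1}^\infty\alpha_k\|V_k\|\,\mathbf 1_{\{C_k\leq c\}}=\EE\sum_{k=1}^\infty\alpha_k\EE(\|V_k\|\,|\,\FF_{k-1})\,\mathbf 1_{\{C_k\leq c\}}\leq c.
\]
Since $\sup_kC_k$ is almost surely finite, so is $\sum_k\alpha_k\|V_k\|$. Define $\overline W_n$ as in \eqref{U}. The previous proof shows that, almost surely, $\overline W_n\to0$ and $\sum_k\alpha_k\|\overline W_{k-1}\|<\infty$. Now $x_n-\overline W_n$ satisfies \eqref{ikm} with $\|e_n\|\leq\|\overline W_{n-1}\|+\|V_n\|$, and Theorem~\ref{Thm:ikm} applies.
\end{proof}

\subsection{Error bounds}
The constant $\kappa$ is deterministic, so we can take expectations in \eqref{Eq:ikmbound} with no further assumption.

\begin{theorem}\label{Thm:bound}
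If \eqref{H1} holds, then for every $n\geq1$,
\begin{equation}\label{Eq:bound}
\EE\|x_n-Tx_n\|\leq\kappa\,\sigma(\tau_n)+2\mu\sum_{k=2}^n\alpha_k\,\sigma(\tau_n-\tau_k)\,\nu_{k-1}+2\mu\,\nu_n.
\end{equation}
\end{theorem}

\begin{proof}
Nonexpansiveness gives $\|x_n-Tx_n\|\leq\|z_n-Tz_n\|+2\|\oU_n\|$. Bound the first term by \eqref{Eq:ikmbound} and \eqref{Eq:e}, take expectations, and use \eqref{Eq:moment} with $\nu_0=0$.
\end{proof}

\begin{remark}
The bound in \cite[Theorem 2.10]{bc} has $4\mu\nu_n$ as its last term. In place of $\kappa$ it has a finite constant $\bar\kappa$, assumed to satisfy either $\bar\kappa\geq\sup_x\|Tx-x_0\|$ or $\bar\kappa\geq2\dist(x_0,\fix(T))+\mu S$. In both cases $\kappa\leq\bar\kappa$, so \eqref{Eq:bound} implies that bound. It also covers maps with unbounded range when $S=\infty$, which is the case for constant stepsizes and constant positive variances.
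\end{remark}

For completeness we deduce the integral form \cite[Theorem 2.11]{bc}, from which the explicit rates in that paper are computed. The comparison of the sum with an integral follows \cite{bc}, except that convexity replaces a computation of derivatives.

\begin{corollary}
Assume \eqref{H1}. Let $h:(0,\infty)\to(0,\infty)$ be convex, let $\gamma\geq1$, and suppose that $\nu_{k-1}\leq(1-\alpha_k)h(\tau_k)$ and $\tau_k-\tau_{k-1}\leq\gamma(\tau_{k+1}-\tau_k)$ for all $k\geq2$. Then, for every $n\geq1$,
\[
\EE\|x_n-Tx_n\|\leq\frac{\kappa}{\sqrt{\pi\tau_n}}+\frac{2\mu\gamma}{\sqrt\pi}\int_{\tau_1}^{\tau_n}\frac{h(x)}{\sqrt{\tau_n-x}}\,dx+2\mu\,\alpha_n\nu_{n-1}+2\mu\,\nu_n.
\]
\end{corollary}

\begin{proof}
For $n=1$ this is immediate from \eqref{Eq:bound}, so let $n\geq2$. The function $f(x)=h(x)/\sqrt{\tau_n-x}$ is continuous on $[\tau_1,\tau_n)$ and tends to infinity at $\tau_n$, so it has a minimizer $y$. Its sublevel sets are intervals, because $h(x)-c\sqrt{\tau_n-x}$ is convex for $c\geq0$. Thus $f$ is nonincreasing to the left of $y$ and nondecreasing to the right.

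For $2\leq k<n$, the $k$-th summand in \eqref{Eq:bound} is at most $f(\tau_k)(\tau_k-\tau_{k-1})/\sqrt\pi$. The product $f(\tau_k)(\tau_k-\tau_{k-1})$ is at most $\int_{\tau_{k-1}}^{\tau_k}f$ if $\tau_k\leq y$, and at most $\gamma\int_{\tau_k}^{\tau_{k+1}}f$ otherwise. These intervals do not overlap, and the remaining summand $k=n$ equals $\alpha_n\nu_{n-1}$.
\end{proof}

By Markov's inequality, either bound divided by $p\in(0,1)$ holds for $\|x_n-Tx_n\|$ itself with probability at least $1-p$. This contains \cite[Corollary 2.12]{bc}.

\appendix

\section{An estimate for differences of Bernoulli sums}\label{App}

\begin{lemma}\label{Lem:fourier}
Let $D=\sum_{i=k+1}^n(X_i-Y_i)$, where all the $X_i,Y_i$ are independent Bernoulli variables with $\PP(X_i=1)=\PP(Y_i=1)=\alpha_i$. Then $\PP(D\in\{0,1\})\leq\sigma(\tau_n-\tau_k)$.
\end{lemma}

\begin{proof}
A probability is at most $1$, so it suffices to prove the bound $1/\sqrt{\pi\tau}$ when $\tau=\tau_n-\tau_k>0$. The characteristic function of $D$ is
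\[
\varphi(t)=\prod_{i=k+1}^n\big(1-4\alpha_i(1-\alpha_i)\sin^2(t/2)\big).
\]
Every factor lies in $[0,1]$, so $0\leq\varphi(t)\leq e^{-4\tau\sin^2(t/2)}$. Since $\varphi$ is even, we have $\PP(D=j)=\frac1\pi\int_0^\pi\cos(jt)\varphi(t)\,dt$. On $[0,\pi]$ we also have $1+\cos t=2\cos^2(t/2)\leq2\cos(t/2)$. The substitution $u=2\sin(t/2)$ now gives
\[
\PP(D\in\{0,1\})=\frac1\pi\int_0^\pi(1+\cos t)\,\varphi(t)\,dt\leq\frac2\pi\int_0^2e^{-\tau u^2}\,du\leq\frac1{\sqrt{\pi\tau}}.\qedhere
\]
\end{proof}

\end{document}
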